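# Response-adaptive Visit Schedules for Longitudinal Data: Exact Limits for Goodness-of-fit and the Number of Waves

Claude

*Autonomous unpublished manuscript*

**Abstract**

When subjects enter a longitudinal study in waves, the visit times of later subjects can be chosen in the light of earlier responses. We ask how well the baseline function of a partial linear model can then be tested against a linear parametric family, and how the answer depends on the number $k$ of waves. The errors are Gaussian with constant variance $\sigma^2$ and unknown within-subject correlation. Each of $n$ subjects makes at most $m$ visits, with $m$ fixed and $N=mn$. The departure from the null lies in a Hölder ball of order $s\ge0$ and has $L_2$ size at least $\rho$. We find the limit of the minimax sum of the two error probabilities, over all schedules and tests. If $k\ge2$ and the $k$ times iterated logarithm $\ell_k$ of $N$ diverges, the limit at $\rho^2=c\sigma^2\ell_k\log N/N$ is $\exp\{-(2s+1)c/2\}$. If $k-\log^*N\to\infty$, the limit at $\rho^2=c\sigma^2\log N/N$ is $\exp\{-\sqrt{\pi e/2}\,(2s+1)c\}$, and no fully sequential schedule does better. Between these two ranges we obtain the rate only. The second constant is approached by keeping a visit time in the schedule while its standardized residual stays above a threshold just over one.

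KEY WORDS: Adaptive design; Difference-based estimator; Goodness-of-fit test; Iterated logarithm; Minimax testing; Partial linear model; Square-root boundary.

## 1 Introduction

A standard description of longitudinal data is the partial linear model

$$y(t)=\alpha(t)+\boldsymbol\beta^T\mathbf x(t)+\varepsilon(t),\tag{1.1}$$

in which $t$ is the time since entry and the baseline $\alpha(\cdot)$ is left unspecified. See Zeger and Diggle (1994) and Lin and Ying (2001). Fan and Li (n.d.) estimated $\boldsymbol\beta$ by differencing records taken at neighboring times, and they proposed a generalized likelihood ratio test of a parametric form for $\alpha$. They considered four mechanisms for the visit times, ranging from a common grid to Poisson processes, and reported similar behavior of the test under all of them. In each of the four, visits are generated without regard to any response.

Subjects can, however, be enrolled in waves. The clock in (1.1) restarts with each subject, so an investigator who sees a suspicious residual at six months in one wave can have the next wave measured at exactly six months. At a shared visit time the baseline cancels from differences, and lack of fit can be measured with no smoothing bias. The price is that each wave takes a full follow-up period. This suggests a question: *with $k$ waves, how small a departure of the baseline can be detected, and how many waves are worth having?*

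For regression with equispaced or independently sampled design points, the smallest detectable $L_2$ departure of smoothness $s>1/4$ has order $n^{-2s/(4s+1)}$. See Ingster (1993), Fan, Zhang and Zhang (2001) and Guerre and Lavergne (2002). Patilea and Saidi (2026) give a recent test for sparse longitudinal data with independent visit times. Optimal designs for lack of fit have been studied by Wiens (1991), Biedermann and Dette (2001) and Bischoff and Miller (2006), for designs that do not depend on the responses.

The closest results come from adaptive sensing. Haupt, Castro and Nowak (2011) and Castro (2014) treated the detection of sparse vectors. Malloy, Tang and Nowak (2012) and Jamieson, Haas and Recht (2016) treated the search for a rare biased population, the latter with unknown parameters and bounds that match up to logarithmic factors. Saad, Verzelen and Carpentier (2023) showed that the common sign of the coordinates of a vector can be found with a number of queries inversely proportional to their mean square, up to polylogarithmic factors. A nearly parametric rate is therefore to be expected here. Those results leave open the logarithmic factor, the constant and the role of $k$.

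In this paper, we determine the first and the last of these for every $k\ge2$, and the constant for all $k$ outside a bounded window. We assume Gaussian errors of constant variance, a fixed number $m$ of visits per subject and a linear null family, and we take the worst case over within-subject correlations. With $N=mn$, the squared separation rate is $\log N\log\log N/N$ for two waves and $\log N\log\log\log N/N$ for three. The pattern continues until $\log N/N$ is reached at about $\log^*N$ waves. Smoothness affects only the constant. With many waves the constant contains the factor $\sqrt{\pi e/2}$, which is the value of an optimal stopping problem that we solve explicitly.

Several devices are borrowed. Spreading effort harmonically over scales is the work investment idea of Levin (1987); see also Andoni, Krauthgamer and Onak (2011) and Berman, Raskhodnikova and Yaroslavtsev (2014). Stages of tower-like growth, and the resulting iterated logarithms, occur in the best-arm problem of Agarwal, Agarwal, Assadi and Khanna (2017). The critical role of the constant one for square-root boundaries goes back to Blackwell and Freedman (1964), Breiman (1967) and Shepp (1967). Priors made of bumps with random signs are due to Ingster.

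Section 2 formulates the problem and treats a small number of waves. Section 3 treats many waves. Section 4 gives the inequality behind both lower bounds, and Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2 Schedules with a Few Waves

Suppose that $n$ subjects are available and that each can make at most $m$ visits, at distinct times in $[0,1]$. The integer $m$ is fixed. Put $N=mn$ and $L=\log N$. Let $\log^{(k)}$ be the $k$-fold iterated logarithm, and let $\log^*N$ be the smallest $k$ with $\log^{(k)}N\le1$. Define

$$\ell_k=\log^{(k)}N\ \text{ for }k<\log^*N,\qquad \ell_k=1\ \text{ otherwise}.$$

Thus $\ell_k\to\infty$ if and only if $\log^*N-k\to\infty$. Two conditions are assumed throughout.

(A) The subjects are independent and identically distributed, and $\mathbf x(\cdot)$ is independent of $\varepsilon(\cdot)$. The process $\mathbf x(\cdot)$ is measurable and uniformly bounded, its law is fixed, and $\int_0^1\operatorname{cov}\{\mathbf x(t)\}\,dt$ is positive definite.

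(B) The process $\varepsilon(\cdot)$ is Gaussian with mean zero and covariance $\sigma^2\Gamma(t,t')$, where $\sigma>0$ is fixed and $\Gamma$ is any Borel correlation function. Only finite-dimensional laws are used, so pure measurement error, $\Gamma(t,t')=I(t=t')$, is included.

Let $\mathcal P$ be a finite-dimensional linear space of infinitely differentiable functions on $[0,1]$, such as the straight lines. Let $\Pi$ be the $L_2$ projection on $\mathcal P$, and write $\|\cdot\|$ for the $L_2$ norm.

For $s>0$, let $s_0$ be the largest integer less than $s$. The class $\mathcal H(s,M)$ consists of the functions whose derivatives of orders $0,\dots,s_0$ are bounded by $M$ and satisfy $|f^{(s_0)}(t)-f^{(s_0)}(t')|\le M|t-t'|^{s-s_0}$. The class $\mathcal H(0,M)$ consists of all Borel functions bounded by $M$. For fixed $s\ge0$ and $M>0$ we test

$$H_0:\alpha\in\mathcal P\qquad\text{versus}\qquad H_1:\alpha=\alpha_0+f,\quad\alpha_0\in\mathcal P,\ f\in\mathcal H(s,M),\ \|f-\Pi f\|\ge\rho .$$

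Write $g=f-\Pi f$ under $H_1$ and $g=0$ under $H_0$.

A *$k$-wave procedure* recruits at most $n$ subjects in at most $k$ waves. The size of a wave and the visit times of its subjects may depend on the data from earlier waves and on external randomization. At the end, $H_0$ is accepted or rejected. The minimax error is

$$R_{n,k}(\rho)=\inf\Big\{\sup_{H_0}P(\text{reject})+\sup_{H_1}P(\text{accept})\Big\}.$$

The infimum is over all $k$-wave procedures, and the suprema also range over $\boldsymbol\beta$ and $\Gamma$.

Our procedures have three parts and are indexed by a small number $\eta\in(0,1/8)$.

### 2.1 A difference-based pilot

As part of the first wave, take $\lfloor\eta n/2\rfloor$ pairs of subjects. Measure both members of a pair once, at a common time drawn uniformly and independently for each pair. The baseline cancels exactly from the difference within a pair. Regressing the response differences on the covariate differences gives $\widehat{\boldsymbol\beta}$, a version of the difference-based estimator of Yatchew (1997) and Fan and Li. Let $\widehat\sigma^2$ be half the residual mean square, and let $\widehat\alpha_0\in\mathcal P$ be the least-squares fit to the values $y-\widehat{\boldsymbol\beta}^T\mathbf x$.

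These are fixed-dimensional regressions on independent pairs, and $g$ is bounded and orthogonal to $\mathcal P$. Hence $\widehat{\boldsymbol\beta}-\boldsymbol\beta$, $\widehat\sigma-\sigma$ and $\sup_t|\widehat\alpha_0(t)-\Pi\alpha(t)|$ are $O_P(n^{-1/2})$, uniformly over both hypotheses. The residual at any other visit is therefore

$$y(t)-\widehat\alpha_0(t)-\widehat{\boldsymbol\beta}^T\mathbf x(t)=g(t)+\varepsilon(t)+\Delta,\tag{2.1}$$

where $|\Delta|$ is bounded by a function of the pilot data that is $O_P(n^{-1/2})$.

### 2.2 Screening

Draw independent uniform times $T_1,\dots,T_K$, which we call *sites*. Given an integer $h\ge1/\eta$ and a constant $C\ge1$, put $w_j=h$ for $j\le h$ and $w_j=1/j$ for $j>h$, and set

$$K=\big\lceil(N/\sqrt L)^{1/(2s+1)}\big\rceil,\qquad A=\frac{(1-4\eta)N}{C\log K},\qquad r_j=\lceil Aw_j\rceil .$$

A *batch* at site $j$ consists of $r_j$ visits at time $T_j$. Note that

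$$\log K\sim\frac{L}{2s+1},\qquad\sum_jr_j=\{1-4\eta+o(1)\}\frac NC,\qquad\max_jr_j=O(n/L).\tag{2.2}$$

Screening is governed by a threshold $z$ and integers $1\le u_0\le u_1$. Every site receives $u_0$ batches in the first wave. In each later wave, every active site receives one more batch, up to $u_1$ in all. After $u$ batches, let $S_j(u)$ be the sum of the residuals at site $j$ divided by $\widehat\sigma\sqrt{r_j}$. The site is *retired* if $|S_j(u)|\le z\sqrt u$.

A screening wave that calls for $V$ visits recruits $n'=\lceil V/m\rceil+\lceil\eta n/u_1\rceil$ subjects. In an array with $m$ rows and $n'$ columns, write the visits of each active site as a consecutive run, moving to the next row when a run does not fit. The runs have length $O(n/L)$, so for large $n$ each abandoned row holds more than $V/m$ visits and $m$ rows suffice. Rotate each row cyclically by an independent uniform shift, and let the $i$-th subject make the visits in column $i$.

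The visits at one site are then made by distinct subjects. Two given sites share a subject with probability $O(1/L)$. This is how the unknown correlation is neutralized.

### 2.3 Confirmation

The sites that survive screening go through $q$ further waves. These are governed by a constant $b\in(0,1]$ and by levels

$$1\le\lambda_1<\dots<\lambda_q=L,\qquad\lambda_{i+1}=e^{\lambda_i}.$$

In the $i$-th of these waves, an active site receives $\lceil64\lambda_i/b^2\rceil$ batches, each visit being made by a separate new subject. It stays active if the mean of these new residuals exceeds $b\widehat\sigma/(2\sqrt{r_j})$ in absolute value.

We accept $H_0$ if all sites have been retired. We reject it if some site survives the last wave. We also stop and reject if a wave would bring the number of subjects above $n$.

### 2.4 Asymptotic result

With $k$ waves, screen once and confirm $k-1$ times. Specifically, take

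$$u_0=u_1=C=b=1,\qquad h=\lceil1/\eta\rceil,\qquad z=(1+\eta)\sqrt{2\ell_k},\qquad\lambda_i=\ell_{k-i}.\tag{2.3}$$

**Theorem 2.1** *Assume (A) and (B). Let $k=k_n\ge2$ satisfy $\ell_k\to\infty$, and let $\rho_n^2=c\sigma^2\ell_kL/N$ with $c>0$. Then*

$$R_{n,k}(\rho_n)\to\exp\{-(2s+1)c/2\}.$$

*The procedure (2.3) attains this limit as $n\to\infty$ and then $\eta\to0$.*

The theorem covers every fixed $k\ge2$, and also slowly growing $k$. The procedure does not use $c$, $\sigma$, $M$ or $\Gamma$, so one schedule attains the whole limiting error curve.

The factor $L$ arises because a departure of given $L_2$ size may be low and wide or tall and narrow, and there are about $\log K$ such scales to guard. The factor $2\ell_k$ is the cost, at each scale, of discarding enough sites to afford the next wave.

## 3 Schedules with Many Waves

When $\ell_k$ is bounded, confirmation can start at a constant level. The efficiency of the procedure is then decided by the screening rule.

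### 3.1 A square-root boundary

Put $\mu_j=g(T_j)\sqrt{r_j}/\sigma$. By (2.1), $S_j(u)$ behaves like $\mu_ju+W(u)$, where $W$ is a standard Brownian motion. For $z>1$, define

$$\tau=\min\{\text{integers }u\ge u_0:|W(u)|\le z\sqrt u\},\qquad\vartheta=\inf\{u>0:|1+W(u)|\le z\sqrt u\}.$$

Let $Z$ denote a standard normal variable. Lemma A.3 shows that

$$\limsup_{u_0\to\infty}\frac{E\tau}{u_0}\le\frac{E(z^2-Z^2)_+}{z^2-1},\qquad E\vartheta=\frac1{z^2-1},\tag{3.1}$$

and that

$$P\{|\mu u+W(u)|>z\sqrt u\text{ for all }u\ge u_0\}=P(\mu^2u_0\vartheta>1).\tag{3.2}$$

Since $r_j\approx A/j$, summing (3.2) over the sites suggests about $Au_0\|g\|^2E\vartheta/\sigma^2$ survivors, whatever the shape of $g$. The cost under $H_0$ is about $AE\tau\log K$ visits. Both quantities diverge as $z\downarrow1$, but by (3.1) their ratio is governed by

$$\frac1{E(1-Z^2)_+}=\sqrt{\pi e/2}=2.066\ldots\tag{3.3}$$

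### 3.2 Choice of the constants

Take $z=1+\eta$ and $z_\pm=z\pm\eta^2$. From now on, define $\tau$ with the threshold $z_-$ and $\vartheta$ with the threshold $z_+$. By (3.1), we can choose $u_0$ and $h\ge1/\eta$ so that

$$\frac{u_0E\min(\vartheta,h)}{E\tau}\ge\frac{(1-\eta)(z_-^2-1)}{(z_+^2-1)E(z_-^2-Z^2)_+}.\tag{3.4}$$

Set $C=E\tau$ and $b=(u_0h)^{-1/2}$. Let $\lambda_1$ be the smallest iterated logarithm of $N$ that is at least $\log(4/\eta)$, so that $\lambda_1<4/\eta$. Finally, choose $u_1>u_0$ so that

$$65\,m\,b^{-2}(4/\eta+2)\,P(\tau>u_1)\le\eta^2.\tag{3.5}$$

The procedure uses at most $u_1+\log^*N$ waves, and $u_1$ does not depend on $n$.

### 3.3 Sampling properties

**Theorem 3.1** *Assume (A) and (B), and let $\rho_n^2=c\sigma^2L/N$ with $c>0$. For every sequence $k=k_n$,*

$$\liminf_{n\to\infty}R_{n,k}(\rho_n)\ge\exp\big\{-\sqrt{\pi e/2}\,(2s+1)c\big\}.$$

*If $k-\log^*N\to\infty$, then $R_{n,k}(\rho_n)$ converges to this bound. The procedure of Section 3.2 attains it as $n\to\infty$ and then $\eta\to0$.*

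The lower bound holds even if each single visit is scheduled after all earlier responses have been seen. A slowly diverging number of waves beyond $\log^*N$ is thus as good as complete feedback. The two theorems together give the rate for every number of waves.

**Corollary 3.1** *Assume (A) and (B). For each $\epsilon\in(0,1)$ there are constants $c_1,c_2>0$ such that, for all large $n$ and all $k\ge2$,*

$$R_{n,k}(\rho)\ge1-\epsilon\ \text{ if }\ \rho^2\le c_1\sigma^2\ell_kL/N,\qquad R_{n,k}(\rho)\le\epsilon\ \text{ if }\ \rho^2\ge c_2\sigma^2\ell_kL/N.$$

In particular, the fully sequential rate is attainable if and only if $\log^*N-k$ is bounded above.

## 4 Limits of an Arbitrary Schedule

Both lower bounds reduce to a question about a single site: how much evidence can be collected per visit when the size of the signal is unknown?

Let $W$ be a Brownian motion in a filtration $(\mathcal F_u)$, and let $\nu$ be a bounded, integer-valued stopping time. The likelihood ratio for a drift $\pm a$ with a random sign is

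$$X_a(u)=\cosh\{aW(u)\}\,e^{-a^2u/2}.$$

For $B>1$, define the *yield*

$$Y(B)=\int_0^\infty E\big[X_a(\nu)\,I\{X_a(\nu)>B\}\big]\,a^{-3}\,da .$$

The expectation is the probability, under the drift, that the site ends with a likelihood ratio above $B$. The weight $a^{-3}da$ appears because $\log a$ will be uniform under our prior, and a departure of height $a$ occupies a fraction of the time axis proportional to $a^{-2}$.

**Theorem 4.1**

*(i) There are numbers $\epsilon_B$, not depending on $\nu$ and tending to zero as $B\to\infty$, such that*

$$Y(B)\le(1+\epsilon_B)\sqrt{\pi e/8}\;E\nu .$$

*(ii) Suppose that $0=\nu_0\le\nu_1\le\dots\le\nu_k=\nu$ are integer-valued stopping times and that $\nu_i$ is $\mathcal F_{\nu_{i-1}}$-measurable. Let $1=B_0<B_1<\dots<B_k=B$ and $y_i=\log(B_i/B_{i-1})$. Then*

$$Y(B)\le\max_{1\le i\le k}\frac{B_{i-1}\big(1+\sqrt{2/y_i}\big)^2}{4y_i}\;E\nu .$$

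Part (i) rests on an explicit function that solves the underlying stopping problem, with free boundary $|W(u)|=\sqrt u$. In part (ii), keeping the terms of the maximum of equal size forces the $B_i$ to grow like a tower. This is the source of the iterated logarithm.

## 5 Discussion

The results are first-order limits. Iterated logarithms grow extremely slowly, with $\log^*N\le4$ for any conceivable study, and we make no claim about the accuracy of the limits in finite samples. Error probabilities are averaged over the random sites, as is usual for a random design. The lower bounds come from uncorrelated errors, and a particular known correlation may allow better performance. When $k-\log^*N$ stays bounded, Corollary 3.1 gives the rate, but we have not identified the constant.

## Appendix

### A.1 Preliminaries

In the proofs of the upper bounds we condition on a pilot sample for which $|\widehat\sigma/\sigma-1|\le1/L$ and the bound on $|\Delta|$ in (2.1) is at most $L^{1/4}n^{-1/2}$. This event has probability tending to one uniformly. On it, by (2.2),

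$$|\Delta|\max_j\sqrt{r_j}=O(L^{-1/4}).\tag{A.1}$$

We also imagine an unlimited supply of subjects. A type I error then requires that a site survive or that more than $n$ subjects be used. A type II error requires that every site be retired.

The pilot and the padding of the screening waves use at most $2\eta n+2u_1$ subjects. Hence, for large $n$, the total is at most $n$ whenever

$$\text{screening uses at most }(1-\tfrac72\eta)N\text{ visits and confirmation at most }\eta n\text{ subjects.}\tag{A.2}$$

**Lemma A.1** *Suppose that $\rho\to0$ and that $N\rho^2/L$ is bounded away from zero. Let $\zeta$ be independent of the sites, with $0\le\zeta\le\bar\zeta$ for a constant $\bar\zeta$. For large $n$, uniformly over $H_1$,*

$$\sum_{j=1}^KP\{w_j\zeta g^2(T_j)>\rho^2\}\ge(1-\eta)E\zeta-\eta .$$

*Proof.* For $x\ge0$, the number of $j\le K$ with $w_jx>1$ is at least $h$ if $1/h<x\le h$, and at least $\min(x-1,K)$ if $x>h$. In all cases it is at least $(1-\eta)\min(x,K)-\eta$. Put $\delta^2=K\rho^2/\bar\zeta$. Then

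$$E\min\{\zeta g^2(T_1)/\rho^2,K\}\ge E\zeta\cdot\rho^{-2}\int\min(g^2,\delta^2),$$

so it suffices to show that the last integral is at least $\rho^2$. This is clear if $\sup|g|\le\delta$.

Note that $g\in\mathcal H(s,M')$ for a fixed $M'$, and that $K^{2s+1}\rho^2\to\infty$. If $s=0$, then $\delta\to\infty$ and we are done.

Let $s>0$ and suppose that $|g(t_*)|>\delta$. Put $\delta_1=\min(\delta,1)$. On an interval $J\ni t_*$ whose length is a fixed multiple of $\delta_1^{1/s}$, the Taylor polynomial $Q$ of degree $s_0$ at $t_*$ is within $\delta_1/4$ of $g$. Markov's inequality for polynomials states that $\max_J|Q'|\le2s_0^2\max_J|Q|/|J|$. Hence $|Q|\ge\delta_1/2$, and so $|g|\ge\delta_1/4$, on a subinterval of length $|J|/(4s_0^2+1)$.

The integral is therefore at least a fixed multiple of $\delta_1^{2+1/s}$. Finally, $\delta_1^{2+1/s}/\rho^2$ is of order $\min\{(K^{2s+1}\rho^2)^{1/(2s)},\rho^{-2}\}$, which diverges. ∎

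**Lemma A.2** *For large $n$, the following hold conditionally on everything that precedes confirmation.*

*(a) A site with $|\mu_j|\ge b$ that enters confirmation is retired with probability at most $4e^{-2\lambda_1}$.*

*(b) Under $H_0$, a site that enters confirmation uses on average at most $65b^{-2}(\lambda_1+2)r_j$ subjects. The probability that some site survives is at most $2K/N^2$.*

*Proof.* In the $i$-th confirmation wave, the mean residual multiplied by $\sqrt{r_j}/\widehat\sigma$ equals $(\sigma/\widehat\sigma)\{\mu_j+\xi+o(1)\}$, by (A.1). Here $\xi$ is centered normal with variance at most $b^2/(64\lambda_i)$, so $P(|\xi|>b/4)\le2e^{-2\lambda_i}$. If $|\xi|\le b/4$, a site with $\mu_j=0$ is retired and a site with $|\mu_j|\ge b$ is kept.

Since $\lambda_{i+1}\ge\lambda_i+1$, summing over $i$ gives (a). Under $H_0$, the expected number of subjects is at most

$$65b^{-2}r_j\Big(\lambda_1+\sum_{i<q}2e^{-2\lambda_i}e^{\lambda_i}\Big)\le65b^{-2}r_j(\lambda_1+2).$$

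A site survives the last wave with probability at most $2e^{-2L}=2/N^2$. ∎

**Lemma A.3** *For any $z>1$, the means $E\tau$ and $E\vartheta$ are finite and (3.1) and (3.2) hold.*

*Proof.* Let $\xi_i=W(i)-W(i-1)$ and $\tau'=\min(\tau,u)$, where $u>u_0$ is an integer. If $\tau>u_0$, then $|W(\tau'-1)|>z\sqrt{\tau'-1}$. Treating the case $\tau=u_0$ separately, we obtain in both cases

$$z^2\tau'-W(\tau')^2\le\{z^2u_0-W(u_0)^2\}_++z^2+2z\sqrt{\tau'}\,|\xi_{\tau'}|.$$

Wald's identities give $EW(\tau')^2=E\tau'$ and $E\xi_{\tau'}^4\le E\sum_{i\le\tau'}\xi_i^4=3E\tau'$. By the Cauchy–Schwarz inequality,

$$(z^2-1)E\tau'\le u_0E(z^2-Z^2)_++z^2+3z(E\tau')^{3/4}.$$

Letting $u\to\infty$ shows that $E\tau$ is finite and satisfies the same inequality. This gives the first part of (3.1).

For $\vartheta'=\min(\vartheta,u)$ we have $1+E\vartheta'=E\{1+W(\vartheta')\}^2\ge z^2E\vartheta'$, so $E\vartheta<\infty$. Wald's identity at $\vartheta$ then gives $1+E\vartheta=z^2E\vartheta$.

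Finally, $\widetilde W(u)=uW(1/u)$ is a Brownian motion. The event in (3.2) states that $|\mu+\widetilde W(u)|>z\sqrt u$ for $0<u\le1/u_0$. By scaling, the first time at which this fails is distributed as $\mu^2\vartheta$. ∎

### A.2 Proof of the upper bound in Theorem 2.1

By (A.1), $S_j(1)=(\sigma/\widehat\sigma)\{\mu_j+\xi_j+o(1)\}$, where each $\xi_j$ is standard normal given the sites. No independence among the $\xi_j$ will be needed.

Under $H_0$ and for large $n$, site $j$ passes screening only if $|\xi_j|>(1+\eta/2)\sqrt{2\ell_k}$. This has probability at most $2e^{-(1+\eta)\ell_k}$. Since $\lambda_1=e^{\ell_k}$, Lemma A.2(b) bounds the expected number of confirmation subjects by

$$130\,e^{-(1+\eta)\ell_k}(e^{\ell_k}+2)N=o(n).$$

Together with (2.2), this shows that (A.2) holds with probability tending to one. The type I error therefore tends to zero.

Under $H_1$, call site $j$ *good* if $w_j\zeta g^2(T_j)>\rho_n^2$, where

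$$\zeta=\frac{A\rho_n^2}{2(1+2\eta)^2\sigma^2\ell_k}\longrightarrow\frac{(1-4\eta)(2s+1)c}{2(1+2\eta)^2}.$$

The sites are independent, so by Lemma A.1 there is no good site with probability at most $\exp\{-(1-\eta)\zeta+\eta\}$.

A good site has $|\mu_j|>(1+2\eta)\sqrt{2\ell_k}$. Conditionally on the sites, the first good site passes screening with probability $1-o(1)$. By Lemma A.2(a), it also passes confirmation with probability $1-o(1)$. Letting $n\to\infty$ and then $\eta\to0$ gives the bound. ∎

### A.3 Proof of the upper bound in Theorem 3.1

For $u_0\le u\le u_1$, let $W_j(u)$ be the sum of the errors in the first $u$ batches at site $j$, divided by $\sigma\sqrt{r_j}$. After the site is retired, continue $W_j$ with independent standard normal increments.

Given the past and the layout of a wave, the increment of each $W_j$ in that wave has its nominal normal law. The increments of sites that share no subject are independent. Given the past, two sites share a subject with probability $O(1/L)$, and there are at most $u_1$ screening waves. Conditionally on the sites, we conclude that:

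- each $W_j$ is distributed as a Brownian motion observed at $u_0,\dots,u_1$;
- the joint law of any fixed number of the $W_j$ is within total variation distance $O(1/L)$ of the product law.

By (A.1), for large $n$ an active site is kept if $|\mu_ju+W_j(u)|>z_+\sqrt u$, and it is retired if $|\mu_ju+W_j(u)|\le z_-\sqrt u$.

*Type I error.* Let $\tau_j$ be the time $\tau$ computed from $W_j$. Screening uses at most $\sum_jr_j\min(\tau_j,u_1)$ visits. By (2.2), this sum has mean at most $\{1-4\eta+o(1)\}N$ and variance at most

$$u_1^2\sum_jr_j^2+O(1/L)\Big(\sum_jr_j\Big)^2=o(N^2).$$

A site enters confirmation with probability at most $P(\tau>u_1)$. By Lemma A.2(b) and (3.5), confirmation uses on average at most $\eta^2n$ subjects. Hence (A.2) fails with probability at most $\eta+o(1)$, and the type I error is at most $\eta+o(1)$.

*Type II error.* Take $\vartheta$ independent of the sites, and put

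$$\pi_j=P\{\mu_j^2u_0\min(\vartheta,h)>1\mid T_j\}.$$

By (3.2), site $j$ passes screening with conditional probability at least $\pi_j$. If $\pi_j>0$, then $|\mu_j|>b$ and $\pi_j\ge P(\vartheta\ge h)$. The last probability is positive, because Brownian motion follows any given continuous path closely with positive probability.

Choose $i_0$ with $\{1-P(\vartheta\ge h)\}^{i_0}\le\eta$. Consider the first $i_0$ sites with $\pi_j>0$, or all of them if there are fewer. By approximate independence, all of these fail screening with conditional probability at most

$$\prod_{j=1}^K(1-\pi_j)+\eta+o(1).$$

If any of them passes, the first to do so fails confirmation with probability at most $4e^{-2\lambda_1}\le\eta$. Averaging over the independent sites bounds the type II error by $\exp(-\sum_jE\pi_j)+2\eta+o(1)$.

Now apply Lemma A.1 with $\zeta=Au_0\rho_n^2\min(\vartheta,h)/\sigma^2$. It gives $\sum_jE\pi_j\ge(1-\eta)E\zeta-\eta$, where

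$$E\zeta\longrightarrow(1-4\eta)(2s+1)c\;\frac{u_0E\min(\vartheta,h)}{E\tau}.$$

As $\eta\to0$, the right side of (3.4) tends to $1/E(1-Z^2)_+$. With $\phi$ the standard normal density,

$$E(1-Z^2)_+=\int_{-1}^1\{x\phi(x)\}'dx=2\phi(1)=\sqrt{2/(\pi e)}.$$

This verifies (3.3) and completes the proof. ∎

### A.4 Proof of Theorem 4.1

*Part (i).* The event $\nu=0$ contributes nothing to the yield. On $\nu\ge1$, substitute $x=a\sqrt\nu$ to obtain

$$Y(B)=E\big[\nu\,F_B\{W(\nu)/\sqrt\nu\};\ \nu\ge1\big],$$

where

$$F_B(z)=\int_0^\infty\cosh(xz)e^{-x^2/2}\,I\{\cosh(xz)e^{-x^2/2}>B\}\,x^{-3}\,dx .$$

Let $B\ge e$ and $z\ge0$. The indicator vanishes unless $z^2>2\log B$ and $xz>\log B$. In that case $x>1/z$ and $\cosh(xz)\le\frac12(1+B^{-2})e^{xz}$. Hence

$$F_B(z)\le\tfrac12(1+B^{-2})\,e^{z^2/2}\int_{1/z}^\infty e^{-(x-z)^2/2}x^{-3}\,dx .$$

The range $x<z/2$ contributes at most $z^2e^{-z^2/8}$ to the last integral. By dominated convergence, the rest is asymptotic to $\sqrt{2\pi}\,z^{-3}$ as $z\to\infty$. So, as $B\to\infty$ and uniformly in $z$,

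$$F_B(z)\le\{1+o(1)\}\sqrt{\pi/2}\;|z|^{-3}e^{z^2/2}\,I(z^2>2\log B).\tag{A.3}$$

Define an even function $v$ by $v=0$ on $[-1,1]$ and, for $z\ge1$,

$$v(z)=\tfrac12\big\{(z^2-1)G(z)-ze^{z^2/2}+\sqrt e\big\},\qquad G(z)=\sqrt e+\int_1^ze^{x^2/2}dx .$$

For $z>1$, differentiation gives $v'=zG-e^{z^2/2}$ and $v''=G>0$. Also $v(1)=v'(1)=0$. Thus $v\ge0$, the derivative $v'$ is locally Lipschitz, and

$$v-\tfrac12zv'+\tfrac12v''=\tfrac12\sqrt e\;I(|z|>1)\qquad(|z|\ne1).\tag{A.4}$$

Since $v'''=e^{z^2/2}$, l'Hôpital's rule gives $v'\sim z^{-2}e^{z^2/2}$ and $v\sim z^{-3}e^{z^2/2}$ as $z\to\infty$. By (A.3), therefore, $F_B\le(1+\epsilon_B)\sqrt{\pi/2}\,v$ everywhere, with $\epsilon_B\to0$.

Put $U(u)=u\,v\{W(u)/\sqrt u\}$. By Itô's formula, the drift of $U$ is the left side of (A.4), which is at most $\sqrt e/2$. As $U\ge0$, localization and Fatou's lemma yield

$$E\{U(\nu);\nu\ge1\}\le P(\nu\ge1)\,Ev(Z)+\tfrac12\sqrt e\,E(\nu-1)_+ .$$

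Here we used $\{\nu\ge1\}\in\mathcal F_0$.

The function $v'\phi$ vanishes at $1$ and at $\infty$, and its derivative is $(v''-zv')\phi$. Integrating (A.4) against $\phi$ thus gives $Ev(Z)=\frac12\sqrt e\,P(|Z|>1)\le\frac12\sqrt e$. Hence $E\{U(\nu);\nu\ge1\}\le\frac12\sqrt e\,E\nu$. Part (i) follows, since $\sqrt{\pi/2}\cdot\sqrt e/2=\sqrt{\pi e/8}$.

*Part (ii).* Write $X_i=X_a(\nu_i)$, so that $X_0=1$. The event $\{X_k>B\}$ is contained in the union of the events

$$E_i=\{X_{i-1}\le B_{i-1},\ X_i>B_i\}.$$

By optional stopping, $E\{X_kI(E_i)\}=E\{X_iI(E_i)\}$.

Condition on $\mathcal F_{\nu_{i-1}}$ and put $\mu=a\sqrt{\nu_i-\nu_{i-1}}$. The ratio $X_i/X_{i-1}$ is then a convex combination, with fixed weights, of the two variables $e^{\pm\mu Z-\mu^2/2}$. On $E_i$ it exceeds $e^{y_i}$, which forces $\mu|Z|-\mu^2/2>y_i$. Multiplying by $e^{\pm\mu Z-\mu^2/2}$ shifts the mean of $Z$ to $\pm\mu$. Therefore

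$$E\{X_iI(E_i)\mid\mathcal F_{\nu_{i-1}}\}\le B_{i-1}P\big(\mu|Z|+\mu^2/2>y_i\big)=B_{i-1}P(\mu>\mu_*),$$

where $\mu_*=\sqrt{Z^2+2y_i}-|Z|$ and the probabilities refer to $Z$ alone.

Integrating against $a^{-3}da$ gives $\frac12B_{i-1}(\nu_i-\nu_{i-1})E\mu_*^{-2}$. Since $\mu_*^{-1}\le(\sqrt{2y_i}+2|Z|)/(2y_i)$, Minkowski's inequality gives

$$E\mu_*^{-2}\le\frac{(1+\sqrt{2/y_i})^2}{2y_i}.$$

Take expectations and sum over $i$. ∎

### A.5 Proof of the lower bounds in Theorems 2.1 and 3.1

Take $\boldsymbol\beta=0$, $\alpha_0=0$ and uncorrelated errors. Rescale so that $\sigma=1$. The covariates may be regarded as part of the external randomization. In both theorems $N\rho_n^2=O(L^2)$.

*Step 1: the prior.* Fix $\eta\in(0,1/8)$ and put

$$\gamma=\frac1{2s+1},\qquad D=\lceil N^{(1-\eta)\gamma}\rceil,\qquad\rho_*^2=\frac{\rho_n^2}{1-3\eta}.$$

Draw $p$ so that $\log p$ is uniform between $-(1-2\eta)\gamma L$ and $-\eta\gamma L$, and set $a=\rho_*/\sqrt p$. On its range, $a$ has density $1/(aH)$, where $H=(1-3\eta)\gamma L/2$.

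Given $p$, let $\omega_1,\dots,\omega_D$ be independent, equal to $\pm1$ with probability $p/2$ each and to zero otherwise. Let $\psi$ be infinitely differentiable and supported in $(0,1)$, with $0\le\psi\le1$ and $\int\psi^2\ge1-\eta$. Define

$$f(t)=a\sum_{j=1}^D\omega_j\psi(Dt-j+1).$$

Uniformly over the range of $p$, we have $aD^s\to0$ and $Dp\to\infty$. The first fact shows that $f\in\mathcal H(s,M)$ for large $n$. The second shows that $\|f\|^2\ge(1-\eta)^2\rho_*^2$ with probability tending to one. The random signs give $E\|\Pi f\|^2\le\rho_*^2\dim(\mathcal P)/D$. Thus $f$ satisfies $H_1$ with probability tending to one.

*Step 2: reduction to cells.* A response in the $j$-th cell has law $N(a\omega_j\psi_0,1)$ for a known $\psi_0\in[0,1]$. It can be generated from a $N(a\omega_j,1)$ draw by multiplying by $\psi_0$ and adding independent noise of variance $1-\psi_0^2$. We may therefore assume that the procedure makes at most $N$ such draws from cells of its choice, in $k$ waves.

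Realize the draws from cell $j$ as the unit increments of a Brownian motion $W_j$ with drift $a\omega_j$, these motions being independent. Let $\nu_j$ be the number of draws from cell $j$, and let $X_j=X_a(\nu_j)$ be computed from $W_j$. Given $a$, the likelihood ratio with respect to the null law $P_0$ is

$$\Lambda_a=\prod_{j=1}^D(1-p+pX_j).$$

Write $x^-=\max(-x,0)$, and let $E_a$ denote the prior average over $a$. By Jensen's inequality, the sum of the two errors is at least

$$E_aE_0\min(1,\Lambda_a)-o(1)\ge\exp\{-E_aE_0(\log\Lambda_a)^-\}-o(1).\tag{A.5}$$

Consider the filtration generated by the past of $W_j$, all the other motions and the external randomization. In it, the cumulative numbers of draws from cell $j$ after successive waves are stopping times as in Theorem 4.1(ii). Let $Y_j(B)$ be the corresponding yield under $P_0$.

*Step 3: bounding the likelihood ratio.* Put $\eta'=\eta\gamma/8$ and $B=N^{\eta'}$. Let $C_j$ be the event that the martingale $X_a(\cdot)$ of cell $j$ reaches $B^2$ by time $\nu_j$. Let $\widetilde X_j$ be its value at that passage or at $\nu_j$, whichever is earlier.

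Since $dX_a=a\tanh(aW)X_a\,dW$, we have $E_0(\widetilde X_j-1)^2\le a^2B^4E_0\nu_j$. Each draw moves only one of the stopped martingales, so the variables $\widetilde X_j-1$ are centered and uncorrelated. Hence

$$E_0\Big\{p\sum_j(\widetilde X_j-1)\Big\}^2=p^2\sum_jE_0(\widetilde X_j-1)^2\le pB^4N\rho_*^2\to0,\tag{A.6}$$

uniformly in $a$.

The $j$-th factor of $\Lambda_a$ is at least $1+pV_j$, where $V_j=\widetilde X_j-1-B^2I(C_j)$. For large $n$ we have $pV_j\ge-1/2$ and $|V_j|\le|\widetilde X_j-1|$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, together with (A.6), we get

$$E_0(\log\Lambda_a)^-\le pB^2\sum_jP_0(C_j)+o(1).$$

By optional stopping,

$$B^2P_0(C_j)=E_0\{X_jI(C_j)\}\le E_0\{X_jI(X_j>B)\}+BP_0(C_j).$$

Thus $B^2P_0(C_j)\le(1-1/B)^{-1}E_0\{X_jI(X_j>B)\}$. Averaging over $a$, with $p=\rho_*^2/a^2$, gives

$$E_aE_0(\log\Lambda_a)^-\le\{1+o(1)\}\frac{2(2s+1)\rho_n^2}{(1-3\eta)^2L}\sum_jY_j(B)+o(1).\tag{A.7}$$

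*Step 4: conclusion.* Since $\sum_j\nu_j\le N$, Theorem 4.1(i) gives

$$\sum_jY_j(B)\le\{1+o(1)\}\sqrt{\pi e/8}\,N$$

for any number of waves. Substitute this in (A.7) and (A.5), and let $\eta\to0$. This proves the lower bound in Theorem 3.1.

For Theorem 2.1, take $B_1=\exp\{(1-\eta)\ell_k\}$ and $B_i=\exp(\eta'\ell_{k+1-i})$ for $2\le i\le k$. Then $B_k=B$ and $y_1=(1-\eta)\ell_k$. For $i\ge2$, write $x=\ell_{k+1-i}$, so that $x\ge e^{\ell_k}$. Once $\ell_k$ is large enough, for all such $i$,

$$B_{i-1}\le x^{1-\eta},\qquad y_i\ge\eta'x-\log x\ge\frac{\eta'x}2,\qquad\frac{B_{i-1}}{y_i}\le\frac{2e^{-\eta\ell_k}}{\eta'}\le\frac1{y_1}.$$

In particular $y_i\ge y_1\to\infty$. Theorem 4.1(ii) now gives

$$\sum_jY_j(B)\le\{1+o(1)\}\frac{N}{4(1-\eta)\ell_k}.$$

Substitute this in (A.7) and (A.5), and let $\eta\to0$. ∎

### A.6 Proof of Corollary 3.1

Choose $c'$ and $c''$ so that the limit in Theorem 2.1 exceeds $1-\epsilon$ at $c=c'$ and is below $\epsilon$ at $c=c''$. There is an $\ell_0>1$ such that the two assertions hold, with these constants, whenever $k\ge2$ and $\ell_k\ge\ell_0$. Otherwise a sequence of counterexamples would contradict Theorem 2.1.

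Suppose now that $\ell_k<\ell_0$. The first assertion follows from the lower bound in Theorem 3.1, after decreasing the constant. For the second, let $k'<k$ be the largest integer with $\ell_{k'}\ge\ell_0$. For large $n$ we have $k'\ge2$ and $\ell_{k'}<e^{\ell_0}$. Since $R_{n,k}\le R_{n,k'}$, we may take $c_2=c''e^{\ell_0}$. ∎

## References

Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. Conference on Learning Theory*, 39–75.

Andoni, A., Krauthgamer, R. and Onak, K. (2011). Streaming algorithms via precision sampling. *Proc. 52nd IEEE Symposium on Foundations of Computer Science*, 363–372.

Berman, P., Raskhodnikova, S. and Yaroslavtsev, G. (2014). $L_p$-testing. *Proc. 46th ACM Symposium on Theory of Computing*, 164–173.

Biedermann, S. and Dette, H. (2001). Optimal designs for testing the functional form of a regression via nonparametric estimation techniques. *Statist. Probab. Lett.*, **52**, 215–224.

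Bischoff, W. and Miller, F. (2006). Optimal designs which are efficient for lack of fit tests. *Ann. Statist.*, **34**, 2015–2025.

Blackwell, D. and Freedman, D. (1964). A remark on the coin tossing game. *Ann. Math. Statist.*, **35**, 1345–1347.

Breiman, L. (1967). First exit times from a square root boundary. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **2**(2), 9–16.

Castro, R.M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, **20**, 2217–2246.

Fan, J. and Li, R. (n.d.). Semiparametric modeling for longitudinal data: estimation, variable selection, nonparametric goodness-of-fit. Manuscript.

Fan, J., Zhang, C. and Zhang, J. (2001). Generalized likelihood ratio statistics and Wilks phenomenon. *Ann. Statist.*, **29**, 153–193.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, **18**, 1139–1171.

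Haupt, J., Castro, R.M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory*, **57**, 6222–6235.

Ingster, Yu.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, **2**.

Jamieson, K., Haas, D. and Recht, B. (2016). On the detection of mixture distributions with applications to the most biased coin problem. arXiv:1603.08037.

Levin, L.A. (1987). One way functions and pseudorandom generators. *Combinatorica*, **7**, 357–363.

Lin, D.Y. and Ying, Z. (2001). Semiparametric and nonparametric regression analysis of longitudinal data (with discussion). *Jour. Amer. Statist. Assoc.*, **96**, 103–126.

Malloy, M.L., Tang, G. and Nowak, R.D. (2012). Quickest search for a rare distribution. *Proc. 46th Conference on Information Sciences and Systems*.

Patilea, V. and Saidi, M. (2026). Optimal estimation and goodness-of-fit testing of the mean for sparse longitudinal functional data. arXiv:2609.19889.

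Saad, E.M., Verzelen, N. and Carpentier, A. (2023). Active ranking of experts based on their performances in many tasks. arXiv:2306.02628.

Shepp, L.A. (1967). A first passage problem for the Wiener process. *Ann. Math. Statist.*, **38**, 1912–1914.

Wiens, D.P. (1991). Designs for approximately linear regression: two optimality properties of uniform designs. *Statist. Probab. Lett.*, **12**, 217–221.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters*, **57**, 135–143.

Zeger, S.L. and Diggle, P.J. (1994). Semiparametric models for longitudinal data with application to CD4 cell numbers in HIV seroconverters. *Biometrics*, **50**, 689–699.
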